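# Adding Shortcuts to a Metric Path: Factor 2 Is Optimal for the Diameter Unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider adding $k$ edges to a metric graph so as to minimize its diameter, where $k$ is part of the input. Gudmundsson, Sha and Yao obtained a 2-approximation for graphs of bounded treewidth by minimizing the radius instead. We prove that this factor is optimal. Unless NP = RP, there is no polynomial-time $(2-\epsilon)$-approximation for any $\epsilon>0$, even if the graph is a path in a general metric space and the algorithm may add $Ck$ edges for any constant $C$.

We also show that for trees in the Euclidean plane, with a budget of $k$ edges, the problem is NP-hard to approximate within $27/26-\epsilon$.

**Keywords and phrases** graph augmentation, diameter, hardness of approximation, expander graphs

## 1 Introduction

This paper is about how well the diameter of a very simple network can be reduced by inserting new edges.

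A *metric graph* $G=(V,E)$ has its vertices in a metric space, and each edge $uv$ has the distance $|uv|$ as its length. A *shortcut* is a new edge, also of length $|uv|$. We write $G+F$ for $G$ with a set $F$ of shortcuts added. The problem is the metric, unit-cost case of Bounded Cost Minimum Diameter Edge Addition (BCMD).

- PROBLEM: Metric BCMD
- INPUT: A metric graph $G$, the distances between all its vertices, and an integer $k$.
- GOAL: Find a set $F$ of at most $k$ shortcuts that minimizes the diameter of $G+F$.

We denote the optimal diameter by $\mathrm{OPT}_k$.

Gudmundsson, Sha and Yao [11] showed that the analogous problem for the radius is solvable in polynomial time on graphs of bounded treewidth. The radius of a graph lies between half its diameter and its diameter, so this gives a 2-approximation for metric BCMD on these graphs. They left open whether the diameter can be minimized in polynomial time on trees. We show that, in a general metric space, the factor 2 cannot be improved even on paths, unless NP = RP.

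### Related results

BCMD is NP-hard on general graphs [17]. The algorithm of Li et al. [13], as analyzed by Bilò et al. [4], is a 4-approximation on metric graphs (see [11]). Inapproximability results are known for general input graphs, and for general lengths and costs [4, 7].

For paths and trees the known results are mostly algorithms. A single optimal shortcut can be found in near-linear time [2, 10]. Bilò, Gualà, Leucci and Pepè Sciarria [3] solve metric BCMD on trees in $n^{O(k)}$ time, and give a linear-time $(1+\epsilon)$-approximation on paths when $k=o(\sqrt{\log n})$. They also prove that beating the ratio $10/9$ on trees takes $\Omega(n^2)$ distance queries. We know of no published result that rules out a polynomial-time approximation scheme for trees.

### Our results

▶ **Theorem 1.** *Let $\epsilon>0$ and $C\ge1$ be constants. Unless NP = RP, no polynomial-time algorithm can, given a path in a metric space and an integer $k$, add at most $Ck$ shortcuts and always achieve diameter at most $(2-\epsilon)\mathrm{OPT}_k$.*

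Together with [11], and assuming NP ≠ RP, this shows that the best possible ratio is exactly 2 for paths, for trees, and for every fixed treewidth.

The metric in Theorem 1 is not geometric and the reduction is randomized. Our second result has neither limitation, but has a smaller gap.

▶ **Theorem 2.** *For every $\epsilon>0$, it is NP-hard to approximate metric BCMD within $27/26-\epsilon$ on trees in the Euclidean plane, where edges may cross and at most $k$ shortcuts may be added.*

Neither theorem concerns the variant in which all edges and shortcuts have unit length.

A path is too simple to encode a hard instance, so in Theorem 1 the instance is hidden in the metric. The points lie over the $n$ vertices of a $q$-regular expander. For a satisfiable formula, the shortcuts can form a copy of this expander, whose balls grow by a factor of almost $q$ per unit of length. For an unsatisfiable formula, no affordable set of shortcuts sustains a growth rate much above $\sqrt q$. The diameters are then about $\log_q n$ and $2\log_q n$.

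The main tool is a labeling problem that stays hard when each vertex may use far more labels than its degree (Theorem 3). Lee and Manurangsi [12] prove near-optimal hardness for bounded-degree constraint problems with one label per vertex, which is not enough here. We also use three known ideas: enforcing equality along expanders [15], labels that describe a whole neighborhood [6], and deriving ball growth from spectral bounds [14].

### Paper organization

Section 2 introduces the labeling problem and proves it hard, using two lemmas proved in Appendices A and B. Theorem 1 is proved in Section 3 and Theorem 2 in Section 4.

## 2 A labeling problem on expanders

We write $\|M\|$ for the spectral norm of a matrix and $M[S]$ for its principal submatrix on $S$. For non-negative matrices the norm is monotone in the entries, and the Schur test gives two bounds.

- **(N1)** If all row sums are at most $d$ and all column sums are at most $d'$, then $\|M\|\le\sqrt{dd'}$.
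- **(N2)** If $M$ is symmetric, row $u$ has sum at most $d_u$, and $d_ud_v\le P$ whenever $M_{uv}>0$, then $\|M\|\le\sqrt P$.

A *labeling instance* consists of a bipartite multigraph $B$, a set of labels for each vertex, and a set of *compatible* label pairs for each edge. The edges of $B$ are partitioned into $q$ perfect matchings, indexed by *ports*. Thus a vertex and a port determine an edge. Let $A$ be the adjacency matrix of $B$, and let $n$ be its number of vertices.

▶ **Theorem 3.** *Fix an integer $r\ge3$, a prime $b\ge r^2$ and an integer $L\ge1$. Let $q=b^r$, $\sigma=q^{-6r-10}$ and $\kappa=4r^2+7$. There is a randomized polynomial-time reduction from 3-SAT to labeling instances with $q$ ports and label sets of constant size, such that the following holds with probability at least $9/10$.*

*(a) If $|S|\le\sigma n$, then $\|A[S]\|=O(r^2\sqrt q\log q)$, with an absolute hidden constant.*

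*(b) If the formula is satisfiable, some labeling is compatible on every edge.*

*(c) Suppose the formula is unsatisfiable, and each vertex is given a list of at most $L$ labels. Then there is a set $X$ of at most $n/L$ vertices, and there are sets of ports $P_1(v,a),\dots,P_{2r-1}(v,a)$ for each $v\notin X$ and each label $a$ in its list, such that:*

- *$|P_i(v,a)|\le d_i$ on the left side and $|P_i(v,a)|\le d'_i$ on the right side, for numbers with $d_id'_i\le\kappa^2bq$;*
- *if listed labels $a,a'$ of vertices $v,v'\notin X$ are compatible on an edge $vv'$ with port $c$, then $c\in P_i(v,a)\cap P_i(v',a')$ for some $i$.*

In (c) we call $i$ the *kind* of the compatible pair. Without the constraints, the product of the two degrees would be $q^2$. Part (c) reduces it to about $q^{1+1/r}$, however large the constant $L$ is.

### 2.1 The construction

We start from Label Cover [1, 16]. For every $\delta>0$ there is a fixed alphabet of *answers* and a polynomial-time reduction from 3-SAT with the following output. It is a bipartite graph on a set of *questions*, with edge set $\mathcal E$ and a non-empty set of accepted answer pairs for each edge. If the formula is satisfiable, some assignment of answers is accepted on all edges. Otherwise no assignment is accepted on more than a $\delta$ fraction of them. We fix $\delta$ in Section 2.3. By taking disjoint copies we may assume that $|\mathcal E|$, and hence $n$, is as large as we like.

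**Registers.** The ports are the vectors of $\mathbb F_b^r$, and the *levels* are $1,\dots,r-1$. Choose subspaces $U_1,\dots,U_{r-1}$ with $\dim U_j=j$ and

$$U_j\cap U_{j'}=\{0\}\quad\text{whenever } j\ne j' \text{ and } j+j'\le r. \tag{1}$$

For instance, span them by disjoint sets of vectors $(1,x,\dots,x^{r-1})$.

The level-$j$ *registers* of a left vertex are the cosets of $U_j$. Those of a right vertex are the cosets of $U_{r-j}$. So a left vertex has $b^{r-j}$ such registers of $b^j$ ports each, and a right vertex has $b^j$ registers of $b^{r-j}$ ports each. On each side and level, number the registers $1,2,\dots$

**Vertices.** A *type* consists of one array $(e_{ii'})$ for each level, where $e_{ii'}\in\mathcal E$ for all distinct $i,i'\in\{1,\dots,q\}$. Let $\mathcal T$ be the set of types. Each side of $B$ has $100|\mathcal T|$ vertices of every type.

The *content* of register $i$ at a given level is a sequence of questions from that level's array. It lists the first endpoints of the edges $e_{ii'}$ and then the second endpoints of the edges $e_{i'i}$, in order of $i'$. For a uniformly random type:

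- every register's content has the same distribution $\nu$, whose support we call $\mathcal Y$;
- different levels are independent;
- every array entry influences at most two registers.

**Edges.** The *signature* of port $c$ at vertex $v$ is $Y=(y_1,\dots,y_{r-1})$, where $y_j$ is the content of the level-$j$ register containing $c$. The *cell* $(c,Y)$ is the set of vertices whose port $c$ has signature $Y$. It has $\frac n2\prod_j\nu(y_j)$ vertices on each side. Independently in each cell, we join the two sides by a uniformly random perfect matching, whose edges get port $c$.

**Labels.** A label of $v$ chooses an accepted pair of answers for every entry of every array of $v$. In particular it answers the questions in each register. Two labels are compatible on an edge with port $c$ if, at every level, they give the same answers in the register containing $c$.

The construction takes polynomial time. Part (b) holds because a satisfying assignment of the Label Cover instance gives every vertex a label, and these labels are compatible on all edges.

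Parts (a) and (c) rest on two lemmas. A cell with $m$ vertices on each side is *sparse for $S$* if it contains at most $m/q^3$ vertices of $S$. Otherwise it is *dense for $S$*.

▶ **Lemma 4.** *With probability at least $9/10$, the following holds for every vertex set $S$. The edges of $B[S]$ in cells that are sparse for $S$ can be oriented with all out-degrees at most 7.*

From now on we assume that this event occurs. Let $\mathcal D(S)$ be the set of signatures $Y$ such that some cell $(c,Y)$ is dense for $S$. Every vertex lies in $q$ cells, so the values $m$ of the dense cells sum to at most $q^4|S|$. Hence

$$\nu^{r-1}(\mathcal D(S))\le 2q^4|S|/n. \tag{2}$$

▶ **Lemma 5.** *Let $I$ be a non-empty set of levels, and let $\mathcal D\subseteq\mathcal Y^I$ have product measure $\beta$. Each element of $\mathcal D$ can be assigned a critical level in $I$ so that the following holds.*

*Call a level-$j$ register of a vertex marked if it contains a port whose signature, restricted to $I$, lies in $\mathcal D$ and has critical level $j$. Call the vertex overloaded if it has at least $4r$ marked registers at some level. Then at most an $rq^{6r}\beta^2$ fraction of each side is overloaded.*

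Whether a vertex is overloaded depends only on its side and on its arrays at the levels in $I$.

### 2.2 Expansion: proof of Theorem 3(a)

Let $|S|\le\sigma n$. Apply Lemma 5 to $\mathcal D(S)$, with $I$ the set of all levels. The edges of $B[S]$ fall into three groups.

1. Edges in sparse cells. By Lemma 4 and (N1), they form a graph of norm at most $2\sqrt{7q}$.
2. Edges in dense cells with no overloaded endpoint. Those with critical level $j$ form a graph with left degrees at most $4rb^j$ and right degrees at most $4rb^{r-j}$. Summing over $j$, the norm is at most $4r^2\sqrt q$.
3. The remaining edges, each of which has an overloaded endpoint. By (2) there are at most $4rq^{6r+9}|S|^2/n\le|S|$ of them.

Now fix $S_0$ with $|S_0|\le\sigma n$, and let $T,T'\subseteq S_0$. Apply the above to $S=T\cup T'$. The third group contributes at most $\min\{2|T|+2|T'|,\,q|T|,\,q|T'|\}\le2\sqrt{q|T||T'|}$ to $\mathbf 1_T^{\top}A\mathbf 1_{T'}$. Therefore

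$$\mathbf 1_T^{\top}A\mathbf 1_{T'}\le\alpha\sqrt{|T||T'|},\qquad\text{where }\alpha=O(r^2\sqrt q).$$

We finish as in Bilu and Linial [5]. Take a non-negative unit eigenvector of $A[S_0]$ for its largest eigenvalue, and round each positive entry up to a power of two. The result $x$ satisfies $\|x\|^2\le4$ and $\|A[S_0]\|\le x^{\top}Ax$.

Let $T_i=\{v:x_v=2^i\}$. The pairs $(T_i,T_j)$ with $|i-j|\le\log_2q$ contribute at most $\alpha(2\log_2q+1)\|x\|^2$ to $x^\top Ax$. On every other edge, one entry is at most $1/q$ times the other, so these edges contribute at most $2\|x\|^2$. ◀

### 2.3 Soundness: proof of Theorem 3(c)

Fix the lists. A *class* is a triple $(j,y,z)$, consisting of a level, a content, and a sequence of answers to the questions in $y$. Let $S(j,y,z)$ be the set of vertices that have a level-$j$ register with content $y$, to which some listed label gives the answers $z$. Then

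$$\sum_z|S(j,y,z)|\le Lqn\,\nu(y). \tag{3}$$

Let $\theta>0$ be a small constant. A class is *popular* if $|S(j,y,z)|>\theta n\nu(y)$. By (3), each pair $(j,y)$ has at most $Lq/\theta$ popular classes.

**The set $X$.** First, put a vertex in $X$ if one of its listed labels has popular classes in two registers $i\ne i'$ of the same level $j$.

To count these vertices, fix the side, $j$, $i$, $i'$, and all array entries except $e_{ii'}$. The first endpoint of $e_{ii'}$ then determines the content of register $i$, and so a list of at most $Lq/\theta$ answers taken from popular classes. The second endpoint determines such a list for register $i'$. Choosing answers at random from these lists shows that at most a $(Lq/\theta)^2\delta$ fraction of $\mathcal E$ has an accepted pair in its two lists. So this step selects at most $rq^2(Lq/\theta)^2\delta n$ vertices.

Second, consider each unpopular class $(j,y,z)$, and write $S=S(j,y,z)$. Let $I$ be the set of levels other than $j$. Take the signatures in $\mathcal D(S)$ with $y_j=y$, and restrict them to $I$. By (2), the resulting set has measure

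$$\beta\le\frac{2q^4|S|}{n\nu(y)}\le2q^4\theta.$$

Apply Lemma 5 to this set. Put in $X$ every overloaded vertex that has a level-$j$ register with content $y$. The two conditions concern different levels, so they are independent. The number of these vertices is thus at most

$$n\cdot q\nu(y)\cdot rq^{6r}\beta^2\le4rq^{6r+9}\theta|S|.$$

By (3), the total over all classes is at most $4r^2q^{6r+10}L\theta n$.

Choosing first $\theta$ and then $\delta$ small enough, in terms of $r$, $q$ and $L$ only, gives $|X|\le n/L$.

**The sets $P_i$.** Let $v$ be a left vertex and $v'$ a right vertex, both outside $X$. Let their listed labels $a,a'$ be compatible on an edge $vv'$ with port $c$. At each level the two labels determine the same class in the register containing $c$.

*Case 1: the class is popular at some level $j$.* Each of $a,a'$ has only one popular register at level $j$. These two registers have $b^j$ and $b^{r-j}$ ports, and both contain $c$. This defines $r-1$ kinds, each with $d_id'_i=q$.

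*Case 2: the class is unpopular at every level.* At each level $j$, let $S$ be the vertex set of the class, which contains $v$ and $v'$. We choose an *owner* of the edge at level $j$.

- If the edge's cell is sparse for $S$, the owner is the tail of the edge in the orientation that Lemma 4 gives for $S$.
- If the cell is dense for $S$, the edge has a critical level $j'\ne j$ for this class. The owner is $v$ if $j+j'\le r$, and $v'$ otherwise.

Fix a vertex outside $X$, a listed label and a level-$j$ register. These determine the class. Under the first rule the vertex owns at most 7 ports of the register.

Under the second rule, fix $j'$. By (1), the register shares at most one port with each level-$j'$ register of the owner. On the right side this uses $(r-j)+(r-j')<r$. The vertex is not overloaded for this class, so it owns fewer than $4r$ ports for this $j'$.

Hence it owns at most $\kappa$ ports per register. Let $O_j(v,a)$ be the set of all ports owned at level $j$. Its size is at most $\kappa b^{r-j}$ on the left and at most $\kappa b^j$ on the right. Let $O_0$ on the left and $O_r$ on the right contain all ports, so that the same bounds hold.

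Take the largest $j\in\{0,\dots,r-1\}$ with $c\in O_j(v,a)$. Then $c\in O_{j+1}(v',a')$. This defines $r$ further kinds, each with $d_id_i'=\kappa^2b^{r+1}=\kappa^2bq$. ◀

## 3 Approximation hardness on metric paths

Fix $\epsilon$ and $C$. Choose $r\ge 3$ with $2(r-1)/(r+10)>2-\epsilon$. For a prime $b\ge r^2$, let $q=b^r$, $Q=q+3$ and $\rho=Q^{1/2+1/r}$. Let $\lambda$ be the bound of Theorem 3(a) plus 3. Choose $b$ so large that

$$3\lambda\le\rho,\quad 4r\kappa\sqrt{bq}\le\rho,\quad (q/\lambda)^2\ge Q^{1-1/r},\quad 4\le Q^{1/r},\quad 3C(q+4)+2\le Q^2. \tag{4}$$

Then set

$$g=6r+13,\qquad \ell_0=rg,\qquad h=g+\ell_0,\qquad J=rh,\qquad L=Q^{J+h}.$$

All of these are constants. Apply Theorem 3 with these values of $r$, $b$ and $L$, and assume that its conclusions hold.

### 3.1 The construction

Choose a uniformly random permutation $\pi$ of the vertices of $B$, with permutation matrix $\Pi$. Let $B^+$ be the multigraph with adjacency matrix $A^+=A+\Pi+\Pi^\top+\mathrm{Id}$.

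Write $N_i(S)$ for the set of vertices within $i$ steps of $S$ in $B^+$. The rows of $A^+$ sum to $Q$, and $Q^{3-g}\le\sigma$. So

$$|N_i(S)|\le Q^i|S|,\qquad\text{and}\qquad\|A^+[S]\|\le\lambda\ \text{ if } |S|\le Q^{3-g}n. \tag{5}$$

A *view* from $v$ is an assignment of labels to all vertices within $J$ steps of $v$ in $B$. The *points over $v$* are a *base point*, also written $v$, and one point $(v,\varphi)$ for each view $\varphi$ from $v$. There are $O(1)$ of them.

Define a weighted graph $\Gamma$ on all points.

- For each edge $vv'$ of $B$, join $(v,\varphi)$ and $(v',\varphi')$ by an edge of length 1 if the views agree wherever both are defined and $\varphi(v),\varphi(v')$ are compatible on that edge.
- Join each base point $v$ to every $(v,\varphi)$ by an edge of length $J$.
- Join distinct base points that are adjacent in $B^+$ by an edge of length $J$.

The metric is the shortest-path metric of $\Gamma$. By Lemma 6 below, $\Gamma$ is connected with high probability; otherwise the reduction aborts. If two points are at distance $\ell$, the vertices under them are joined by a walk of exactly $\ell$ steps in $B^+$, since $B^+$ has loops.

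The input graph $G$ is any path through all points in which the points over each vertex are consecutive. The budget is $k=(q+4)n/2$.

### 3.2 Satisfiable formulas

▶ **Lemma 6.** *With probability $1-o(1)$ over $\pi$, any two vertices are joined by a walk in $B^+$ that has at most $(1+o(1))\frac{r}{r-1}\log_Qn$ steps and uses at most one edge outside $B$.*

**Proof.** Let $S$ be the ball of radius $t$ around a vertex $x$ in $B$, and suppose $|S|\le\sigma n$. The vector $A^t\mathbf 1_x=A[S]^t\mathbf 1_x$ is supported on $S$. Its entries sum to $q^t$ and its Euclidean norm is at most $\lambda^t$. By Cauchy–Schwarz, $|S|\ge(q/\lambda)^{2t}$.

So by (4), every ball of radius $t$ has at least $\min\{\sigma n,Q^{(1-1/r)t}\}$ vertices. Given $x$ and $y$, the ball $S$ of radius $\lceil\frac r{r-1}\log_Qn\rceil$ around $x$ has at least $\sigma n$ vertices. A ball $S'$ of radius $O(\log\log n)$ around $y$ has at least $\log^2n$ vertices.

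The probability that $\pi(S')$ misses $S$ is at most $(1-\sigma)^{\log^2n}$. A union bound over the $n^2$ pairs completes the proof. ◀

▶ **Lemma 7.** *If the formula is satisfiable and the event of Lemma 6 occurs, then $\mathrm{OPT}_k\le(1+o(1))\frac r{r-1}\log_Qn$.*

**Proof.** Take the labeling from Theorem 3(b), and let $p_v$ be the point over $v$ whose view is its restriction. Add the following shortcuts, unless they are loops or already present:

- $p_vp_{v'}$ for each edge $vv'$ of $B$, of length 1;
- $vp_v$ and $v\pi(v)$ for each vertex $v$, of length at most $J$.

These are at most $k$ shortcuts. Every point is within distance $O(1)$ of its base point along $G$. So each walk from Lemma 6 can be followed at an additive cost of $O(1)$. ◀

### 3.3 Unsatisfiable formulas

▶ **Lemma 8.** *If the formula is unsatisfiable and $|F|\le Ck$, then $G+F$ has diameter at least $(\log_Qn-h)/(1/2+5/r)$.*

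**Proof.** Let $U$ consist of the base points and the endpoints of $F$. Let $K$ be the metric graph on $U$ whose edges are $F$ and the pairs of points of $U$ that are consecutive along $G$. Distances in $K$ are at most the corresponding distances in $G+F$. We bound the number of pairs of base points that are close in $K$.

For a vertex $v$ of $B$, let $\deg(v)$ be the total degree in $K$ of the points over $v$. This also bounds the number of points of $U$ over $v$. By (4), $\sum_v\deg(v)\le2(3Ck+n)\le Q^2n$. Hence the set $V_j=\{v:\deg(v)\ge Q^j\}$ has at most $Q^{2-j}n$ vertices.

Give each vertex $w$ the list of all labels $\varphi(w)$ such that $(v,\varphi)\in U$, $v\notin V_h$, and $\varphi$ is defined at $w$. Each list has at most $Q^JQ^h=L$ labels. Let $X$ be the set given by Theorem 3(c), and put

$$Z=V_h\cup N_J(X).$$

Points of $U$ over $Z$ are *bad*, and the others are *good*. We define three families of 0/1 matrices, indexed by the vertices of $B$.

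- $M_\ell(u,v)=1$ if $K$ has an edge of length $\ell$ between points over $u$ and $v$.
- For $\ell\le\ell_0$, $M'_\ell(u,v)=1$ if there is such an edge and $u$ or $v$ lies in $Z$.
- For $1\le\ell<J$, $M''_\ell(u,v)=1$ if there are good points over $u$ and $v$ at metric distance $\ell$.

**Claim 1: $\|M_\ell\|\le Q^g\rho^\ell$.**

Let $i(u)$ be the largest $i\in\{0,\dots,\ell\}$ with $u\in V_{g+i}$, or $-1$ if there is none. Put $S_i=N_i(V_{g+i})$ for $i\ge0$, and $S_{-1}=\emptyset$. By (5), $|S_i|\le Q^{2-g}n$.

Consider an entry $M_\ell(u,v)=1$ with $i(u)+i(v)\ge\ell-1$. Any $\ell$-step walk from $u$ to $v$ stays inside $S_i\cup S_{\ell-1-i}$, where $i=i(u)$. There are $\ell+2$ choices of $i$. By (5), these entries form a matrix of norm at most $(\ell+2)\lambda^\ell\le\rho^\ell$.

Every other entry has $i(u)+i(v)\le\ell-2$, and so $\deg(u)\deg(v)<Q^{2g+\ell}$. By (N2), these entries form a matrix of norm at most $Q^{g+\ell/2}\le\frac12Q^g\rho^\ell$. Adding the two bounds proves the claim.

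**Claim 2: $\|M'_\ell\|\le\rho^\ell$.**

The corresponding walks stay inside $N_{\ell_0}(Z)$. This set has at most

$$Q^{\ell_0}\left(Q^{2-h}n+Q^Jn/L\right)\le Q^{3-g}n$$

vertices, so (5) applies.

**Claim 3: $\|M''_\ell\|\le Q^h\rho^\ell$.**

Since $\ell<J$, a shortest path in $\Gamma$ between the two good points uses only edges of length 1. Let $u=v_0,v_1,\dots,v_\ell=v$ be the walk in $B$ under it. No $v_t$ lies in $X$, because $u\notin N_J(X)$.

Every view on the path is defined at every $v_t$, and consecutive views agree. So all these views assign the same label $a_t$ to $v_t$. The labels $a_t$ are listed, and consecutive ones are compatible. By Theorem 3(c), each step has one of $2r-1$ kinds.

Fix the side of $u$ and the sequence of kinds, and count the possible $v$ for a given $u$. There are at most $Q^h$ choices for the view at $u$. This view determines the label of every vertex that the walk reaches. So a step of kind $i$ has at most $d_i$ possible ports if it starts on the left, and at most $d'_i$ if it starts on the right.

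Counting backwards from $v$ uses the other one of $d_i,d_i'$ at each step. By (N1), these entries form a matrix of norm at most $Q^h(\kappa^2bq)^{\ell/2}$. There are at most $2(2r)^\ell$ choices of side and kinds, so (4) gives the claim.

**Counting pairs.** Let $T$ be the diameter of $G+F$, which is an integer. Take a shortest path in $K$ between two base points. Its length is at most $T$.

Group the points of the path into *windows*, according to which interval $[wJ,(w+1)J)$ contains their distance from the start. In each window with at least two good points, replace the subpath from the first good point to the last by a single step. This step is recorded in some $M''_\ell$, with $\ell$ at most the length of the subpath. There are at most $T/J+1$ such steps.

Every edge that remains is of one of three sorts.

1. It has length at most $\ell_0$ and a bad endpoint. We record it in $M'_\ell$.
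2. It has length greater than $\ell_0$. We record it in $M_\ell$. There are at most $T/\ell_0$ such edges.
3. It has length at most $\ell_0$ and two good endpoints, which must lie in different windows. We record it in $M_\ell$. There are at most $T/J$ such edges.

The *pattern* of the path is the resulting sequence of matrices. Each matrix belongs to one of three families and has a positive integer length, and the lengths sum to at most $T$. So there are at most $4^T$ patterns.

By the three claims, the product of the matrices in a pattern has norm at most

$$\rho^T\,Q^{g(T/\ell_0+T/J)}\,Q^{h(T/J+1)}\le\rho^TQ^{3T/r+h}.$$

The entries of this product are non-negative integers, and their sum is at most $n$ times its norm. Each of the $n^2$ ordered pairs of base points gives a positive entry for some pattern. Therefore

$$n^2\le n\cdot4^T\rho^TQ^{3T/r+h}\le n\,Q^{(1/2+5/r)T+h},$$

which is the stated bound. ◀

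**Proof of Theorem 1.** As $n$ grows, the ratio of the bounds in Lemmas 8 and 7 tends to $2(r-1)/(r+10)>2-\epsilon$. Suppose an algorithm as in the theorem exists. Run it on $(G,k)$ and compute the diameter of its output. For large $n$ this decides satisfiability with probability at least $9/10-o(1)$. Hence NP ⊆ BPP, which implies NP = RP. ◀

## 4 Geometric trees

We prove Theorem 2 by a reduction from 3-Partition, which is strongly NP-complete [9]. The input consists of positive integers $a_1,\dots,a_{3m}$ with sum $mW$, written in unary. The question is whether they can be split into triples that each sum to $W$.

For now, several vertices may share a position. The tree has the following vertices, each joined by an edge to its parent.

| Vertices | Position | Parent | Edge length |
|---|---|---|---|
| $\alpha$ | $(15,0)$ | none | |
| $\beta$ | $(-5,16)$ | $\alpha$ | $\sqrt{656}<26$ |
| $s_+$ | $(-5,5)$ | $\beta$ | 11 |
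| $s_-$ | $(-5,-1)$ | $\beta$ | 17 |
| $m$ *bins* | $(-5,3)$ | $s_+$ | 2 |
| $W$ *tokens* | $(-5,-3)$ | $s_-$ | 2 |
| $3m$ *items* | $(0,0)$ | $\alpha$ | 15 |

We also attach *legs*. A leg of sign $\pm$ consists of a *base* at $(-4,\pm3)$, joined to its parent, and a *tip* at $(-4,\pm9)$, joined to the base.

Each bin gets three positive legs, and each token gets $m$ negative legs. Item $i$ gets one positive leg and $a_i$ negative legs. A base is at distance 1 from its parent if that is a bin or token, and at distance 5 if it is an item. Let $k=3m+mW$, so that there are $2k$ legs.

▶ **Lemma 9.** *If the 3-Partition instance has a solution, then $\mathrm{OPT}_k\le26$. Otherwise $\mathrm{OPT}_k\ge27$.*

**Proof.** Given a solution, assign one triple to each bin. Pair the three legs of the bin with the positive legs of its three items. Pair the $W$ negative legs of those items with one unused leg of each token. Join the bases in each pair by a shortcut of length 0.

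Every base is now within distance 5 of an item, and within distance 1 of a bin or token, according to its sign. Every bin is within distance 12 of every token. So any two bases are within distance 14, and every base is within distance 20 of $\alpha$ and of $\beta$. All vertices other than $\alpha$ and $\beta$ are within distance 6 of a base. The diameter is thus at most 26.

Conversely, suppose that at most $k$ shortcuts give diameter less than 27. Every leg contains an endpoint of a shortcut:

- otherwise the tip of a bin or token leg is at distance at least $6+1+20$ from $\alpha$;
- otherwise the tip of an item leg is at distance at least $6+5+16$ from $\beta$.

As there are $2k$ legs, the shortcuts pair them up and touch no other vertex.

Consider the path to $\alpha$ from the tip of a bin or token leg. It leaves its pair of legs through one of the two parents. If that parent is a bin or token, the path has length at least $6+1+20$. If it is an item and the two legs have opposite signs, the length is at least $12+5+15$. So every bin or token leg is paired with an item leg of the same sign. By counting, all pairs are of this form.

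Now take a tip of a bin and a tip of a token. A shortest path between them spends at least 6 inside the first pair and at least 6 inside the last, which leaves less than 15. It therefore avoids $\alpha$ and $\beta$.

To change sign the path must pass through an item, which costs 10, so it passes through exactly one. It then cannot afford to pass through $s_+$ or $s_-$, which costs 6 from base to base. Hence this item has a leg paired with a leg of the bin, and another paired with a leg of the token.

So the three items paired with any bin together reach all $W$ tokens, and their numbers sum to at least $W$. Each item is paired with exactly one bin and the total is $mW$, so every sum equals $W$. ◀

Finally, move each vertex by at most $\xi$ so that all positions are distinct. If the tree has $N$ vertices, this changes the diameter of every augmentation by at most $2N\xi$. Taking $\xi$ to be a small enough multiple of $\epsilon/N$ proves Theorem 2.

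## A Proof of Lemma 4

Call a non-empty set $S$ *violating* if each of its vertices has at least 8 edges of $B[S]$ in cells that are sparse for $S$. A cell that is sparse for a set is also sparse for its subsets. So if no set is violating, then in any $S$ we can repeatedly remove a vertex with at most 7 such edges left, and orient those edges away from it. It remains to bound the probability that a violating set exists.

Fix $S$, with $s=|S|$. For a cell with $m$ vertices on each side, write $pm$ for the number of vertices of $S$ in it. Then

$$\sum_{\text{cells}}pm=qs.$$

Since $m\ge100|\mathcal T|$, every sparse cell has $p\le p^*:=\min\{q^{-3},\,s/(100|\mathcal T|)\}$.

A sparse cell has at most $(pm)^2/4$ potential edges inside $S$. Any $t$ given ones are all present with probability at most $(2/m)^t$, because a matching among them has at most $m/2$ edges.

If $S$ is violating, then $B$ contains a set $E_0$ of such potential edges in which every vertex of $S$ has degree at least 8. Write

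$$\frac2m=\frac2{mpq}\cdot pq,$$

and let $p_v$ be the largest $p$ of a sparse cell containing $v$, or 0 if there is none. Split each factor $pq\le1$ equally between the two endpoints of its edge. This gives

$$\prod_{e\in E_0}pq\ \le\ \prod_{v\in S}(qp_v)^4\ \le\ \prod_{v\in S}\frac{p^*p_v}{q^2}.$$

For the other factors, summing over all possible sets $E_0$ gives

$$\sum_{E_0}\prod_{e\in E_0}\frac2{mpq}\ \le\ \exp\Big(\sum_{\text{cells}}\frac{pm}{2q}\Big)=e^{s/2}.$$

The *profile* of $S$ records how many vertices it has of each side and type. It determines every $p$, and hence $p_v$ for all vertices $v$ of $B$. Also $\sum_vp_v\le\sum_{\text{cells}}2mp=2qs$. Summing over the sets with a given profile,

$$\sum_S\prod_{v\in S}p_v\le\frac{(2qs)^s}{s!}\le(2eq)^s.$$

The expected number of violating sets with this profile is therefore at most $(2e^{3/2}p^*/q)^s\le(p^*)^s$.

There are at most $\binom{s+2|\mathcal T|}{s}\le(e+2e|\mathcal T|/s)^s$ profiles of size $s$. So the expected number of violating sets is at most

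$$\sum_{s\ge1}\Big(\frac e{q^3}+\frac{2e}{100}\Big)^s<\frac1{10}.\qquad ◀$$

## B Proof of Lemma 5

We may assume $\beta>0$. Reveal the coordinates of $Y\in\mathcal Y^I$ in increasing order of level, and follow the conditional probability of $\mathcal D$. For $Y\in\mathcal D$ it starts at $\beta$ and ends at 1. So at some level it grows by a factor of at least $\beta^{-1/r}$. Take the first such level as the critical level of $Y$.

By Markov's inequality, once the earlier coordinates are fixed, the values of $y_j$ that cause such a jump have measure at most $\beta^{1/r}$.

Fix a side and a level $j\in I$, and condition on the arrays at the levels of $I$ below $j$. This fixes the earlier coordinates of the signature of every port. A register has at most $q$ ports. So it can be marked only if its content lies in a fixed set of measure at most $q\beta^{1/r}$.

We use Finner's inequality [8] in the following form. If events $E_1,\dots,E_t$ are determined by independent random variables, and each variable influences at most two of the events, then $\Pr[\bigcap_iE_i]\le\prod_i\Pr[E_i]^{1/2}$.

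Each entry of the level-$j$ array influences at most two registers. Hence $4r$ given registers are all marked with probability at most $(q\beta^{1/r})^{2r}=q^{2r}\beta^2$. There are at most $q^{4r}$ choices of registers and fewer than $r$ levels, which gives the bound $rq^{6r}\beta^2$. ◀
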